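# Active Sets Might Not be Enough: The Exact Robustness of Dual Classification on Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pal, Sulam and Vidal classify data on a union of subspaces using the active constraints of the Lasso dual, and certify a polyhedron on which these constraints stay fixed. How robust can any rule based on this active set be? We show that, for every arrangement of subspaces and every training set, a constant $\ell_2$ radius on the entire subspaces requires a number of samples exponential in their dimension. For orthogonal subspaces we determine the optimal radius exactly. Random test points behave differently. With superlinearly many samples on orthogonal subspaces of equal dimension, there is a sharp threshold at radius $1/2$, and majority voting reaches at least $\sqrt2-1$. With subexponentially many samples, these same classifiers have vanishing radius at their own training points, outside at most one class. Finally, we prove that robustness forces the polyhedral certificates to be thin, and that lifting the training points off the subspaces restores the optimal radius.

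## 1 Introduction, Motivation and Contributions

Pal, Sulam and Vidal [1] argue that certified defenses should exploit the structure of the data. Their construction treats data on a union of linear subspaces. It solves the dual of a Lasso problem whose dictionary is the training set, and lets the active constraints vote. The active set is constant on an explicit polyhedron, which therefore certifies every voting rule at once [1, Theorem 4.1].

This guarantee does not say how large a perturbation the classifier withstands. It also asks for more than is needed, since a vote can survive many changes among the voters. Indeed, [1, Section 4] suggests that it could be relaxed for particular rules. We determine how far such a relaxation can go. Our lower bounds allow any penalty parameter and any function of the active set, including functions that know the subspaces.

Our contributions are as follows.

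1. In Section 2 we bound the radius that can hold on the entire subspaces, for every training set. The bound is exact for orthogonal subspaces, and implies that a constant radius needs exponentially many samples.
2. In Section 3 we find the exact threshold for random test points on orthogonal subspaces. We also prove a dimension-free radius for majority voting on separated subspaces of equal dimension. With subexponential sample size, robustness on test points forces vulnerability on training points.
3. In Section 4 we show that robustness at radius $\epsilon$ on orthogonal $d$-dimensional subspaces limits the balls inside the polyhedral certificates to radius $O(1/(\epsilon d))$.
4. In Section 5 we show that giving each training point a private coordinate makes the same vote optimally robust.

The table summarizes the results for orthogonal $d$-dimensional subspaces with $M$ random unit samples each, where $M/d\to\infty$ and $\log M=o(d)$.

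| Guarantee | Radius |
|---|---|
| Best unrestricted classifier | $1/\sqrt2$ |
| Best active-set rule, random test points | $1/2$ |
| Majority vote, random test points | between $\sqrt2-1$ and $1/2$ |
| Best active-set rule, all unit points of the subspaces | $(1+o(1))\sqrt{2\log(M/d)/d}$ |
| Ball inside the certificate of a robust rule (all classes but one) | $O(1/d)$ |

## 2 Robustness on Entire Subspaces Requires Exponentially Many Samples

There are $K\ge2$ balanced classes. Class $k$ is uniform on the unit sphere of a subspace $S_k\subseteq\mathbb R^n$ of dimension $d_k$, with orthogonal projection $P_k$. All norms are Euclidean. A classifier $g$ is *$\epsilon$-robust at* a point $u$ of class $k$ if $g(u+v)=k$ whenever $\|v\|\le\epsilon$. The robust risk $R(g,\epsilon)$ is the probability that this fails. The *uniform radius* of $g$ is the supremum of the $\epsilon$ for which it holds at every unit vector of every $S_k$, and is zero if there is no such $\epsilon$. Perturbed points may leave the unit ball. Halving all lengths returns to the domain used in [1].

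The training set consists of unit vectors $s_1,\dots,s_N$, and those of class $k$ span $S_k$. We call the elements of $T=\{\pm s_i\}$ *atoms*, and give $\pm s_i$ the label of $s_i$. The dual program of [1] maximizes $\langle x,\nu\rangle-\|\nu\|^2/(2\lambda)$ over
$$T^\circ=\{\nu:\langle t,\nu\rangle\le1\text{ for all }t\in T\}.$$
Put $\tau=1/\lambda$ and $D=\tau T^\circ$. The solution is $\lambda z(x)$, where
$$z(x)=\mathrm{Proj}_D(x),\qquad y(x)=x-z(x),\qquad A(x)=\{t\in T:\langle t,z(x)\rangle=\tau\}.$$
The certificate of [1], in the scale of the input, is the convex cell $C(x)=\{x':A(x')=A(x)\}$.

**Definition 2.1 (Active-Set Classifier).** An active-set classifier is a map $g(x)=G(A(x))$, for any $\tau>0$ and any function $G$ from sets of atoms to labels. The *majority vote* returns a class with the most active atoms.

This includes every dual classifier of [1], where $G$ sees only the labels of the atoms.

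**Definition 2.2 (Coverage).** The coverage of class $k$ is
$$r_k=\min_{u\in S_k,\ \|u\|=1}\ \max_{t\in T}\langle t,u\rangle .$$

For orthogonal subspaces, $r_k$ is the inradius of the convex hull of the atoms of class $k$.

**Theorem 2.1.** *Let $r$ be the second smallest of $r_1,\dots,r_K$, and let $\varphi\le\pi/2$ be the smallest angle between atoms of different classes. Every active-set classifier has uniform radius at most*
$$\frac{r\tan(\varphi/2)}{1+r\tan(\varphi/2)}\le\frac r{1+r}.$$
*If the subspaces are mutually orthogonal, a majority vote attains $r/(1+r)$.*

*Proof Sketch.* When $\tau$ is small, two training points of different classes can be moved cheaply into the same cell. When $\tau$ is large, poorly covered points of two classes can be moved cheaply into the cell with no active atoms. Balancing the two costs gives the bound. The full proof is in Appendix A. ∎

**Discussion on Theorem 2.1.** We will repeatedly use the standard cap estimate
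$$\Pr(\langle t,u\rangle\ge a)\le\tfrac12(1-a^2)^{(d-1)/2},\tag{1}$$
valid for $\|t\|\le1$, $0<a\le1$ and $u$ uniform on the unit sphere of a $d$-dimensional subspace.

- The $2N$ caps of height $r_k$ cover the sphere of $S_k$. If all dimensions equal $d$, a uniform radius $\epsilon<1/2$ therefore requires
$$N\ge\Big(1-\frac{\epsilon^2}{(1-\epsilon)^2}\Big)^{-(d-1)/2}.$$
For orthogonal subspaces and fixed $K,\epsilon$, random samples match this up to a factor $e^{o(d)}$, by Lemma B.1. In comparison, $d$ samples per class determine the subspaces.
- The upper bound does not use linearity. It holds for any centrally symmetric closed class supports on the unit sphere, with the minimum in Definition 2.2 taken over the support. It therefore also limits a direct use of this classifier on such manifolds.
- Our attacks are $\ell_2$-bounded, so they are available to the stronger adversary of [1].

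The same obstruction can affect a constant fraction of a fixed distribution.

**Example 2.1.** Take four orthogonal subspaces of dimensions $1,1,d,d$. The nearest-subspace classifier has zero robust risk for $\epsilon<1/\sqrt2$. However, for every training set, every active-set classifier and every $0<\epsilon<1$,
$$R(g,\epsilon)\ge\tfrac14\big(1-N(1-\epsilon^2)^{(d-1)/2}\big).$$
The proof is in Appendix A.

## 3 Robustness on Random Test Points has a Sharp Threshold

We now draw $M_k$ independent uniform training points from each class, as in the semi-random model of [2]. Throughout, $K$ is fixed, $d_k\to\infty$ and $M_k/d_k\to\infty$. The ambient dimension is arbitrary. "With high probability" means with probability tending to one over the training set. Define
$$\bar r_k=\sqrt{1-(d_k/M_k)^{2/d_k}} .$$
When $\log M_k=o(d_k)$, this is asymptotic to $\sqrt{2\log(M_k/d_k)/d_k}$.

**Definition 3.1 (Anchor).** The anchor $p(x)$ is the orthogonal projection of $z(x)$ onto $\operatorname{span}A(x)$.

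The anchor is the unique vector of this span whose inner product with every active atom is $\tau$. It is therefore a function of the active set.

**Theorem 3.1.** *Let the subspaces be mutually orthogonal, and let each pair $(d_k,M_k)$ be shared by at least two classes. Suppose that*
$$\frac{\min_k\bar r_k}{\min_k\bar r_k+\max_k\bar r_k}\to\epsilon^* .$$
*For every fixed $\epsilon\ge0$, the following hold with high probability.*

*(a) If $\epsilon<\epsilon^*$, the rule $g(x)=\arg\max_k r_k\|P_kp(x)\|$, with a suitable $\tau$, has $R(g,\epsilon)=o(1)$.*

*(b) If $\epsilon>\epsilon^*$, every active-set classifier has $R(g,\epsilon)\ge1/K-o(1)$. If all classes share one pair $(d,M)$, then $\epsilon^*=1/2$ and the bound becomes $1-1/K-o(1)$.*

*Proof Sketch.* The polytope $D\cap S_k$ lies in a ball of radius $b_k=\tau/r_k$, and comes close to the boundary of that ball in most directions. Erasing the true class costs about $1-b_k$, and imitating class $j$ costs at most $b_j$. The main step is to show that mixing these attacks does not help. Keeping the normalized squared anchor of the true class at $\sigma$ costs about $(1-b_k)\sqrt{1-\sigma}$ or more. Raising that of class $j$ to $\sigma$ costs at least $b_j\sqrt\sigma$. These costs add in squares. See Appendix C. ∎

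There is no upper restriction on $M_k$ here, so more random data does not lift the threshold above $1/2$. Unequal dimensions lower it. If $M_k/d_k$ is common to all classes and subexponential in the smallest dimension, the threshold is the limit of
$$\frac1{1+\sqrt{d_{\max}/d_{\min}}}.$$

We next treat the majority vote and non-orthogonal subspaces. When all classes share $(d,M)$, we write $\bar r$ for $\bar r_k$.

**Theorem 3.2.** *Let all classes share $(d,M)$, with $\log M=o(d)$. The following hold with high probability.*

*(a) For orthogonal subspaces and $\tau=(2-\sqrt2)\bar r$, the majority vote has robust risk $o(1)$ at every fixed radius below $\sqrt2-1$.*

*(b) If all principal angles between different subspaces are at least a fixed $\theta>0$ and $\tau=\bar r/2$, the majority vote has robust risk $o(1)$ at a radius $c(K,\theta)>0$.*

*(c) For arbitrary subspaces, $\tau=\bar r/2$ and fixed $\delta>0$, every classifier $f$ yields an active-set classifier $g(x)=f(2p(x))$ with*
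$$R(g,\epsilon)\le R(f,2\epsilon+\delta)+o(1).$$

Thus, for equal dimensions, discarding the Lasso coefficients costs at most a factor of two in radius on test points. Theorem 2.1 says that some points must still be vulnerable. They include the training points.

**Theorem 3.3.** *In the setting of Theorem 3.2, let the subspaces be arbitrary and fix $\epsilon,\delta>0$. With high probability, every active-set classifier with $R(g,\epsilon)\le1-1/K-\delta$ fails to be $(1+o(1))\bar r$-robust at every training point outside a single class.*

Both theorems are proved in Appendix D.

**Implications for Generalization.** For orthogonal subspaces and radius $0.4$, the majority vote has robust test accuracy tending to one, while its robust training accuracy is at most $1/K$. A fresh point needs many atoms, and these outvote an attack. A training point is represented by one atom.

## 4 Robustness Forces Thin Polyhedral Certificates

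The certificate $C(x)$ cannot detect the constant radii of Section 3. This holds without any randomness in the training set. Write $B(u,\rho)$ for the closed ball of radius $\rho$ about $u$.

**Theorem 4.1.** *Let the subspaces be mutually orthogonal. Fix any training set, any active-set classifier $g$ and any $\epsilon>0$. For all classes $k$ except at most one, and for all $\rho>0$, a random point $u$ of class $k$ satisfies*
$$\Pr\big(g\text{ is }\epsilon\text{-robust at }u\ \text{ and }\ B(u,\rho)\subseteq C(u)\big)\le e^{-(d_k-2)\epsilon\rho}.$$

*Proof Sketch.* Outside one class, the cell of a robust point must stay at distance $\epsilon$ from the origin. It then meets the sphere inside a small cap, where almost all of its measure is near its boundary. See Appendix E. ∎

**Compatibility with the Experiments of [1].** A thin cell can be long in some directions. The large certified perturbations reported in [1] are projected onto the cell, so they do not conflict with Theorem 4.1.

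## 5 Lifting the Training Points Restores the Optimal Radius

Theorem 2.1 uses the fact that atoms are themselves data points. To remove this property, put $\alpha=1/N$ and $\beta=\sqrt{1-\alpha^2}$. Replace $s_i$ by $(\alpha s_i,\beta e_i)\in\mathbb R^n\times\mathbb R^N$, where $e_i$ is the $i$th coordinate vector. Replace the possibly attacked input $x$ by $(x,0)$.

**Proposition 5.1.** *In the random model, let all classes share $(d,M)$, and let the smallest principal angle between different subspaces be a fixed $\theta>0$. With high probability, the majority vote for the lifted atoms with $\tau=\alpha/\sqrt d$ has uniform radius $\sin(\theta/2)-o(1)$. No classifier has uniform radius above $\sin(\theta/2)$.*

The proof is in Appendix F. The lifted classifier solves the same dual program and keeps the polyhedral certificates of [1].

## 6 Discussion and Related Work

Later work on [1] has developed its concentration results, for sparse attacks [3] and for distributional robustness [4]. We know of no earlier determination of the radius of its dual classifier, and no lower bound covering all rules based on the active set.

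The closest guarantees come from sparse subspace clustering, where the inradius is a central quantity [2]. Under deterministic noise, which may also affect the dictionary, the analysis in [5] excludes every atom of a wrong subspace and tolerates noise at most of the order of the inradius. Noise of constant norm is treated in [5, 6] when it is random. The certificates of [7] depend on a gap that keeps inactive atoms inactive. Theorem 3.2 handles adversarial noise of constant norm while the inradius vanishes, by allowing many wrong atoms to enter. Classification by reconstruction residuals [8, 9] uses the coefficients and is not covered by our lower bounds.

Several of our tools are classical. The first attack in Theorem 2.1 uses the fact that a closest pair of differently labelled points is a Delaunay edge. The scale $\sqrt{\log(M/d)/d}$ goes back to [10, 11]. Lemma B.2 uses Maurey's empirical method, as in the localized width bounds of [12]. Lemma B.3 uses union bounds familiar from restricted isometry estimates [13]. Theorem 4.1 applies to each cell a spherical version of the shrinking argument of [1, Theorem 2.1]. The lifting in Section 5 is the augmentation that defines the elastic net [14], whose active sets are studied in [15]. With our parameters it is close to correlation thresholding [16].

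## 7 Conclusion and Future Work

We determined the limits of classification from the dual active set on orthogonal subspaces, both uniformly and for random test points. The exponential sample requirement for uniform robustness holds for every arrangement of subspaces.

Two constants remain undetermined. The radius of the majority vote on orthogonal subspaces is only located in $[\sqrt2-1,1/2]$. For non-orthogonal subspaces of equal dimension, the best active-set radius is known within a factor of two, and our constant $c(K,\theta)$ is probably far from optimal. The results of Section 3 are asymptotic, and we have not tested them on image data.

## References

[1] A. Pal, J. Sulam, R. Vidal. Adversarial examples might be avoidable: the role of data concentration in adversarial robustness. NeurIPS, 2023. arXiv:2309.16096.

[2] M. Soltanolkotabi, E. Candès. A geometric analysis of subspace clustering with outliers. Ann. Statist., 2012.

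[3] A. Pal, R. Vidal, J. Sulam. Certified robustness against sparse adversarial perturbations via data localization. arXiv:2405.14176.

[4] H. T. M. Chu. Concave certificates: geometric framework for distributionally robust risk and complexity analysis. arXiv:2601.01311.

[5] Y.-X. Wang, H. Xu. Noisy sparse subspace clustering. JMLR, 2016.

[6] M. Soltanolkotabi, E. Elhamifar, E. Candès. Robust subspace clustering. Ann. Statist., 2014.

[7] J. Sulam, R. Muthukumar, R. Arora. Adversarial robustness of supervised sparse coding. NeurIPS, 2020.

[8] J. Wright, A. Yang, A. Ganesh, S. Sastry, Y. Ma. Robust face recognition via sparse representation. IEEE TPAMI, 2009.

[9] V. P. Oikonomou. A geometric view of SRC: learning representations for stable residual inference. arXiv:2605.29673.

[10] B. Carl, A. Pajor. Gelfand numbers of operators with values in a Hilbert space. Invent. Math., 1988.

[11] E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. Math. USSR-Sb., 1989.

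[12] P. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. Bernoulli, 2019.

[13] E. Candès, T. Tao. Decoding by linear programming. IEEE Trans. Inf. Theory, 2005.

[14] H. Zou, T. Hastie. Regularization and variable selection via the elastic net. JRSS B, 2005.

[15] C. You, C.-G. Li, D. Robinson, R. Vidal. Oracle based active set algorithm for scalable elastic net subspace clustering. CVPR, 2016.

[16] R. Heckel, H. Bölcskei. Robust subspace clustering via thresholding. IEEE Trans. Inf. Theory, 2015.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

[18] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct. Algorithms, 2003.

## Appendix A: Proofs of Theorem 2.1 and Example 2.1

We use three standard facts about projections.

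- **(F1)** The vector $y(x)$ lies in the cone generated by $A(x)$. Conversely, if $z\in D$ and $y$ is in the cone of the atoms active at $z$, then $z+y$ projects to $z$. In particular, $A(z(x))=A(x)$.
- **(F2)** The maps $z$, $y$ and $z-y$ are $1$-Lipschitz, because projection is firmly nonexpansive. Also $\|z(x)\|\le\|x\|$, since $0\in D$.
- **(F3)** For orthogonal subspaces, $D$ is the product of the sets $D_k=D\cap S_k$ and $(\sum_kS_k)^\perp$. Hence $P_kz(x)=z(P_kx)$, $P_kp(x)=p(P_kx)$ and $A(x)=\bigcup_kA(P_kx)$. The largest norm in $D_k$ is $b_k=\tau/r_k$.

Two points of different classes *collide at radius $\epsilon$* if they can be moved by at most $\epsilon$ to points with the same active set. No active-set classifier is $\epsilon$-robust at both.

**Upper bound.** Number the classes so that $r_1\le r_2=r\le\dots\le r_K$. For $k=1,2$, let $u_k$ attain the minimum defining $r_k$. The point $au_k$ has empty active set whenever $0\le a<\tau/r$. So the uniform radius is at most $\max(1-\tau/r,0)$, and we may assume $\tau<r\le1$.

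Choose atoms $s,s'$ of different classes maximizing $c=\langle s,s'\rangle$. Then $c=\cos\varphi\ge0$. Set
$$z=\frac{\tau(s+s')}{1+c}.$$
Every atom $t$ differs in label from at least one of $s,s'$, so $\langle t,s+s'\rangle\le1+c$. Thus $z\in D$, and both $s$ and $s'$ are active at $z$. By (F1), the points $z+(1-\tau)s$ and $z+(1-\tau)s'$ have the same active set. Their distances from $s$ and $s'$, respectively, equal
$$\|z-\tau s\|=\tau\sqrt{\frac{1-c}{1+c}}=\tau\tan(\varphi/2).$$
The uniform radius is therefore at most $\min\{\tau\tan(\varphi/2),\,1-\tau/r\}$. Maximizing over $\tau$ gives the bound.

**Attainment.** Let the subspaces be orthogonal and $\tau=r/(1+r)$. Let the majority vote return class $1$ on the empty set. Take $x=u+v$, with $u\in S_k$ a unit vector and $\|v\|<\tau$. For $j\ne k$ we have $\|P_jx\|<\tau$, so no atom of class $j$ is active. This settles $k=1$. For $k\ge2$,
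$$\|P_kx\|>1-\tau=\tau/r\ge b_k .$$
Hence $P_kx\notin D_k$, and some atom of class $k$ is active. ∎

**Example 2.1.** Suppose $\tau\le\epsilon$. Unit vectors $u\in S_1$ and $u'\in S_2$ are atoms, and (F3) gives $A(u+\tau u')=A(\tau u+u')$. One of these two classes therefore has no robust point.

Suppose $\tau>\epsilon$. By (1), a random point of class $3$ or $4$ has empty active set with probability at least $1-N(1-\epsilon^2)^{(d-1)/2}$. The label $G(\emptyset)$ is wrong for one of these classes. ∎

## Appendix B: Estimates for the Random Model

Consider one class, with subspace $S$ and parameters $d,M,\bar r$. Put $L=\log(M/d)$. Then $L\to\infty$, $(1-\bar r^2)^{d/2}=e^{-L}$ and $\bar r\sqrt d\to\infty$. A statement holds for *typical* $u$ if it holds outside an $o(1)$ fraction of the unit sphere of $S$.

**Lemma B.1.** *With high probability, every unit $w\in S$ has inner product at least $(1-o(1))\bar r$ with some training point of this class.*

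*Proof.* Fix $\eta\in(0,1)$ and put $\gamma=(1-\eta/2)^2$. A coordinate of a uniform unit vector has density at least $c\sqrt d\,(1-a^2)^{d/2}$ at $a$, for an absolute constant $c>0$. Integrate over $[(1-\eta)\bar r,(1-\eta/2)\bar r]$ and use $1-\gamma\bar r^2\ge(1-\bar r^2)^\gamma$. For large $d$, a cap of height $(1-\eta)\bar r$ then has measure at least $q=e^{-\gamma L}$.

The net theorem [17] states that $Cq^{-1}(V\log(2/q)+\log(1/\delta))$ independent samples meet every set of measure at least $q$ in a class of VC dimension $V$, with probability at least $1-\delta$. Here $C$ is absolute. Caps have $V\le d+1$. With $\delta=e^{-d}$, the required number is $O(dLe^{\gamma L})=o(M)$. Since $\eta$ is arbitrary, the lemma follows. ∎

**Lemma B.2.** *Let $U\subset\mathbb R^n$ be any symmetric set of at most $2KM$ unit vectors. Then $\operatorname{dist}(u,\bar rU^\circ)=o(1)$ for typical $u\in S$, with error terms independent of $U$.*

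*Proof.* Fix a small $\eta>0$ and put $a=(1+\eta)\bar r$. It suffices to prove, for typical $u$, that
$$\langle y,u\rangle\le a+\eta(1+\eta)\|y\|\qquad\text{for all }y\in\operatorname{conv}U.\tag{2}$$
Indeed, the support function of $U^\circ$ is the gauge $\|\cdot\|_U$ of $\operatorname{conv}U$. By homogeneity, (2) gives
$$\operatorname{dist}(u,aU^\circ)=\sup_{\|y\|\le1}\big(\langle y,u\rangle-a\|y\|_U\big)\le\eta(1+\eta).$$
Dividing by $1+\eta$ yields $\operatorname{dist}(u,\bar rU^\circ)\le2\eta$.

Suppose first that $L>\sqrt d$. If $a\ge1$, then (2) is immediate. Otherwise $1-a^2\le(1-\bar r^2)^{(1+\eta)^2}$. By (1), the probability that some $t\in U$ has $\langle t,u\rangle>a$ is at most
$$Kd\exp\big(L-(1+\eta)^2L(1-1/d)\big)=o(1).$$

Now suppose $L\le\sqrt d$, so that $\bar r^2\sim2L/d$. Let $m=\lfloor\eta^2/\bar r^2\rfloor$, and let $W$ be the set of averages of $m$ elements of $U$, with repetition. Since $d/m=O(L)$,
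$$|W|\le\big(e(2KM+m)/m\big)^m=e^{(1+o(1))mL}.$$
By (1), each $w\in W$ violates $\langle w,u\rangle\le a\sqrt m\,\|w\|$ with probability at most $e^{-(1+\eta)^2(1-o(1))mL}$. For typical $u$, none does.

Given $y\in\operatorname{conv}U$, let $w$ be the average of $m$ independent elements of $U$ with mean $y$. Then $\mathbb E\|w\|^2\le\|y\|^2+1/m$, so
$$\langle y,u\rangle=\mathbb E\langle w,u\rangle\le a\sqrt{1+m\|y\|^2}\le a+\eta(1+\eta)\|y\| .$$
This is (2). ∎

For $\kappa\ge0$, let $\mu=\mu(\kappa)\ge1$ solve $\mu-1-\log\mu=\kappa$, and put
$$\psi(\kappa)=\frac\kappa\mu=1-\frac{1+\log\mu}{\mu}.$$
The function $\psi$ increases continuously from $0$ to $1$. It satisfies
$$\psi(\kappa)\ge\tfrac12(1-e^{-\kappa}).\tag{3}$$
To see this, set $\xi=\mu-1-2\log\mu$. Then $2\kappa-\mu(1-e^{-\kappa})=\xi-1+e^{-\xi}\ge0$.

**Lemma B.3.** *Assume the setting of Theorem 3.2. The following hold uniformly in $m\ge0$.*

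*(i) For typical $u$ in any class, every set $A$ of at most $m$ atoms satisfies*
$$\operatorname{dist}(u,\operatorname{span}A)^2\ge e^{-m\bar r^2}-o(1).$$

*(ii) With high probability, for all $\tau$, $j$ and $x$ such that $A(x)$ contains at least $m$ atoms of class $j$,*
$$\|P_jz(x)\|^2\ge(\tau/\bar r)^2\big(\psi(m\bar r^2)-o(1)\big).$$

*Proof.* The statements are monotone in $m$, and $e^{-\kappa}$ and $\psi(\kappa)$ are bounded, continuous and monotone. By using a finite grid, it suffices to treat $m\bar r^2\to\kappa$ for a fixed $\kappa>0$. Then $m\sim\kappa d/(2L)=o(d)$. The number of sets of $m$ atoms is at most
$$(2eKM/m)^m=e^{\kappa d/2+o(d)}.$$

(i) Projecting $\operatorname{span}A$ onto the subspace containing $u$ can only reduce its distance from $u$. Fix $a\in(0,1)$. By the tail bound for random projections [18, Lemma 2.2], the squared distance from $u$ to a fixed $m$-dimensional subspace is at most $a$ with probability at most
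$$\Big(\frac a{1-m/d}\Big)^{(d-m)/2}\Big(\frac{1-a}{m/d}\Big)^{m/2}=a^{d/2}e^{o(d)} .$$
A union bound applies for every $a<e^{-\kappa}$.

(ii) Let $X$ be $m^{-1/2}$ times a fixed signed sum of $m$ distinct training points of class $j$. A uniform unit vector $s$ satisfies $\mathbb Ee^{\langle w,s\rangle}\le e^{\|w\|^2/(2d)}$, and so does $X$. Averaging over a Gaussian $w$ gives $\mathbb Ee^{\gamma d\|X\|^2/2}\le(1-\gamma)^{-d/2}$ for $0<\gamma<1$. Taking $\gamma=1-1/\mu'$ gives
$$\Pr(\|X\|^2\ge\mu')\le e^{-d(\mu'-1-\log\mu')/2}.$$
For fixed $\mu'>\mu(\kappa)$, with high probability all such $X$ have $\|X\|^2<\mu'$. If the atoms in the sum are active, then
$$\tau\sqrt m=\langle X,z(x)\rangle\le\sqrt{\mu'}\,\|P_jz(x)\|.$$
Square this and let $\mu'$ decrease to $\mu(\kappa)$. ∎

## Appendix C: Proof of Theorem 3.1

The next lemma is deterministic. It bounds the cost of weakening the true class.

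**Lemma C.1.** *Let the subspaces be orthogonal, let $b=b_k<1$, and let $u\in S_k$ be a unit vector with $\operatorname{dist}(bu,D_k)\le\eta b$. Every $w\in S_k$ satisfies*
$$\|w-u\|+\sqrt{2\eta}\ \ge\ (1-b)\max\Big\{\operatorname{dist}(u,\operatorname{span}A(w)),\ \sqrt{1-\|p(w)\|^2/b^2}\Big\}.$$

*Proof.* If $y(w)=0$, then $\|w\|\le b$ and the claim is clear. Otherwise put $e=y(w)/\|y(w)\|$ and $h=\langle e,z(w)\rangle$. The vector $e$ is an outer normal of $D_k$ at $z(w)$, and $D_k$ is symmetric. Thus $|\langle e,z\rangle|\le h$ on $D_k$, which gives
$$|\langle e,u\rangle|\le h/b+\eta .$$
Also $e\in\operatorname{span}A(w)$, so $0\le h=\langle e,p(w)\rangle\le\|p(w)\|\le b$.

Set $X=\sqrt{1-\langle e,u\rangle^2}$ and $Y=\sqrt{1-h^2/b^2}$. The displayed inequality gives $Y^2\le X^2+2\eta$, hence $Y\le X+\sqrt{2\eta}$. On $e^\perp$, the projection of $u$ has norm $X$. The projection of $w$ equals that of $z(w)$ and has norm at most $bY$. Therefore
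$$\|w-u\|\ge X-bY\ge(1-b)\max\{X,Y\}-\sqrt{2\eta}.$$
Finally, $X\ge\operatorname{dist}(u,\operatorname{span}A(w))$ and $Y\ge\sqrt{1-\|p(w)\|^2/b^2}$. ∎

Apply Lemma B.2 inside $S_k$ to the atoms of class $k$. It shows that typical $u\in S_k$ is within $o(1)$ of $\bar r_kT^\circ\cap S_k$. The largest norm in this set is $\bar r_k/r_k$, so $r_k\le(1+o(1))\bar r_k$. Together with Lemma B.1, we obtain, with high probability,
$$r_k/\bar r_k\to1,\qquad \operatorname{dist}(u,\,r_kT^\circ\cap S_k)=o(1)\quad\text{for typical }u\in S_k.\tag{4}$$
Neither statement involves $\tau$.

Write $\bar r_-$ and $\bar r_+$ for the smallest and largest $\bar r_k$, and put
$$\tau_0=\frac{\bar r_-\bar r_+}{\bar r_-+\bar r_+}.$$
Then $\tau_0/\bar r_+\to\epsilon^*$ and $\tau_0/\bar r_-\to1-\epsilon^*$.

**Part (a).** Take $\tau=\tau_0$. Every $b_k$ lies in $[\epsilon^*-o(1),\,1-\epsilon^*+o(1)]$. Let $x=u+v$ with $u\in S_k$ typical, and put
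$$\sigma_j=\|P_jp(x)\|^2/b_j^2\in[0,1].$$
The rule maximizes $\sigma_j$. Suppose that $\sigma_j\ge\sigma_k$ for some $j\ne k$. By (F2) and (F3),
$$\|P_jv\|\ge\|z(P_jv)\|\ge\|P_jp(x)\|\ge b_j\sqrt{\sigma_k}.$$
By (4) and Lemma C.1,
$$\|P_kv\|\ge(1-b_k)\sqrt{1-\sigma_k}-o(1).$$
Adding the squares gives $\|v\|\ge\min\{b_j,1-b_k\}-o(1)\ge\epsilon^*-o(1)$. So class $k$ wins strictly whenever $\|v\|\le\epsilon$.

**Part (b).** Suppose $\tau\le\tau_0$. Let $u,u'$ belong to different classes with $\bar r_k=\bar r_+$. Then $\|z(u)\|$ and $\|z(u')\|$ are at most $\epsilon^*+o(1)$. By (F1) and (F3),
$$A(u+z(u'))=A(u)\cup A(u')=A(z(u)+u').$$
All such pairs collide at radius $\epsilon$, so at most one of these classes contains a robust point.

Suppose $\tau>\tau_0$. For a class with $\bar r_k=\bar r_-$, we have $b_k\ge1-\epsilon^*-o(1)$. By (4), a typical point of this class is within $\epsilon^*+o(1)$ of the relative interior of $D_k$, where the active set is empty. It can be robust only if its class is $G(\emptyset)$.

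Each case involves at least two classes, and involves all $K$ when the parameters are equal. This proves both bounds. ∎

## Appendix D: Proofs of Theorems 3.2 and 3.3

**Theorem 3.2(a).** Put $b=2-\sqrt2$, so that $1-b=b/\sqrt2=\sqrt2-1$. By (4), every $b_k$ tends to $b$.

Let $x=u+v$ with $u\in S_k$ typical. Suppose that class $k$ has $m$ active atoms and some class $j\neq k$ has at least as many. Write $\kappa=m\bar r^2$. Lemma C.1 and Lemma B.3(i) give
$$\|P_kv\|^2\ge(1-b)^2e^{-\kappa}-o(1).$$
Lemma B.3(ii), (F2), (F3) and (3) give
$$\|P_jv\|^2\ge\|P_jz(x)\|^2\ge\tfrac12b^2(1-e^{-\kappa})-o(1).$$
Hence $\|v\|^2\ge(\sqrt2-1)^2-o(1)$. ∎

For the other two parts, let $\tau=\bar r/2$ and let the subspaces be arbitrary. We first show that typical $u\in S_k$ satisfies
$$\|z(u)-u/2\|=o(1).\tag{5}$$
By Lemma B.1, every $z\in D$ has $\langle u,z\rangle\le\|P_kz\|\le\frac12+o(1)$. By Lemma B.2 with $U=T$, the point $u/2$ is within $o(1)$ of $D$, so $\|z(u)-u\|\le\frac12+o(1)$. Therefore
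$$\|z(u)-u/2\|^2=\|z(u)-u\|^2+\langle z(u),u\rangle-\tfrac34=o(1).$$

**Theorem 3.2(b).** Put $\gamma=(1+\cos\theta)/2<1$, and choose $\kappa_0$ with $\psi(\kappa_0)=\gamma$. Define
$$c=c(K,\theta)=\min\Big\{\frac{1-\cos\theta}4,\ \frac{e^{-K\kappa_0/2}}3\Big\}.$$
Let $x=u+v$, with $u\in S_k$ typical and $\|v\|\le c$. By (5) and (F2), both $z(x)$ and $y(x)$ are within $c+o(1)$ of $u/2$. For $j\ne k$,
$$\|P_jz(x)\|\le\tfrac12\cos\theta+c+o(1)\le\gamma/2+o(1).$$
Since $\gamma^2<\psi(\kappa_0)$, Lemma B.3(ii) shows that class $j$ has at most $\kappa_0/\bar r^2$ active atoms.

If class $k$ does not win strictly, then $|A(x)|\le K\kappa_0/\bar r^2$. Lemma B.3(i) then gives
$$\operatorname{dist}(u,\operatorname{span}A(x))\ge3c-o(1).$$
But $2y(x)$ lies in this span and is within $2c+o(1)$ of $u$, a contradiction. ∎

**Theorem 3.2(c).** Let $\Pi$ project onto $\operatorname{span}A(x)$. The matrix $I-2\Pi$ is orthogonal, and (F1) gives
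$$(I-2\Pi)\big(z(x)-y(x)\big)=x-2p(x).$$
Since $z-y$ is $1$-Lipschitz, for every training set and all $x,u$ we obtain
$$\|2p(x)-u\|\le\|x-u\|+\|z(x)-y(x)\|\le2\|x-u\|+\|2z(u)-u\|.$$
By (5), the last term is below $\delta$ for typical $u$. If $f$ is $(2\epsilon+\delta)$-robust at such a point, then $g$ is $\epsilon$-robust there. ∎

**Theorem 3.3.** Suppose $\tau\ge\bar r$. By Lemma B.2, typical points of every class are within $o(1)$ of the interior of $D$. Then $R(g,\epsilon)\ge1-1/K-o(1)$, contrary to the assumption. So $\tau<\bar r$.

Since $\log N=o(d)$, (1) and a union bound show that, with high probability, all inner products between distinct training points are $o(1)$. For any two training points $s,s'$ of different classes, put
$$z=\frac{\tau(s+s')}{1+\langle s,s'\rangle}.$$
Both have inner product $\tau$ with $z$, and every other training point has inner product $o(\tau)$. Thus $z\in D$. As in Appendix A, $s$ and $s'$ collide at radius $\|z-\tau s\|=(1+o(1))\tau$. Robust training points therefore cannot occur in two classes. ∎

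## Appendix E: Proof of Theorem 4.1

Call class $k$ *exceptional* if it has an $\epsilon$-robust point $u$ for which $C(u)\cap S_k$ contains a point $w$ with $\|w\|\le\epsilon$. Suppose two classes were exceptional, with witnesses $(u,w)$ and $(u',w')$. By (F3), $A(u+w')=A(w+u')$, so $u$ and $u'$ would collide. Hence at most one class is exceptional.

Fix any other class $k$. The bound is trivial for $d_k\le2$, so assume $d_k\ge3$. Let $\omega$ be the uniform measure on the unit sphere of $S_k$. Let $C$ be the intersection with $S_k$ of a cell containing a robust point of class $k$. This set is convex and avoids $B(0,\epsilon)$. So there is a unit $e\in S_k$ with $\langle e,w\rangle\ge\epsilon$ on $C$.

Let $E$ be the set of unit vectors $u\in S_k$ with $B(u,\rho)\cap S_k\subseteq C$. Write $u\in E\setminus\{e\}$ as $e\cos\phi+\xi\sin\phi$, where $\xi\perp e$ is a unit vector and $0<\phi<\pi/2$. Map $u$ to
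$$e\cos(\phi+\rho)+\xi\sin(\phi+\rho).$$
The arc traversed stays within distance $\rho$ of $u$, hence in $C$. Thus $\phi+\rho<\pi/2$, and $\cot\ge\cos\ge\epsilon$ on $[\phi,\phi+\rho]$. The map is injective, takes values in $C$, and multiplies surface measure by
$$\Big(\frac{\sin(\phi+\rho)}{\sin\phi}\Big)^{d_k-2}\ge e^{(d_k-2)\epsilon\rho}.$$
Therefore $\omega(E)\le e^{-(d_k-2)\epsilon\rho}\,\omega(C)$. Summing over these disjoint cells proves the theorem. ∎

## Appendix F: Proof of Proposition 5.1

By (F1), the projection of $(x,0)$ has the form $(w,-\beta c)$, where $c\in\mathbb R^N$ and $w=x-\alpha\sum_ic_is_i$. Its inner product with the $i$th lifted training point is
$$\alpha\langle s_i,w\rangle-\beta^2c_i .$$
This equals $\tau\operatorname{sign}(c_i)$ if $c_i\ne0$, and has absolute value at most $\tau$ otherwise. So the $i$th training point votes exactly when $|\langle s_i,w\rangle|\ge d^{-1/2}$. Also $\beta\|c\|\le\|x\|$ by (F2), which gives
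$$\|w-x\|\le\alpha\sqrt N\,\|x\|/\beta=o(\|x\|).$$

Complements of slabs in a $d$-dimensional space have VC dimension $O(d)$, and $M/d\to\infty$. By uniform convergence and the normal limit for a spherical coordinate, with high probability class $j$ receives
$$M\big(h(\|P_jw\|)+o(1)\big)$$
votes, uniformly in $w$. Here $h(a)=\Pr(a|Z|\ge1)$ for a standard normal $Z$. This function is continuous and strictly increasing on $[0,\infty)$.

Fix $\phi<\theta/2$, and let $x$ be within $\sin\phi$ of a unit vector of $S_k$. Its angle to $S_k$ is at most $\phi$, and its angle to any other $S_j$ is at least $\theta-\phi$. Hence
$$\|P_kx\|-\|P_jx\|\ge(1-\sin\phi)\big(\cos\phi-\cos(\theta-\phi)\big)>0.$$
Since $\|x\|\le2$, class $k$ wins at all such $x$ once $d$ is large.

Finally, two of the subspaces contain unit vectors at distance $2\sin(\theta/2)$. Their midpoint shows that no classifier has uniform radius above $\sin(\theta/2)$. ∎
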